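# Sublinear dependence on sparsity for collective anomalies involving a few series of a stable VAR model

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long must a collective anomaly last to be detectable, if $d$ coefficients of a Gaussian VAR($q$) model change? The guarantee for the lasso test of Maeng, Eckley and Fearnhead is quadratic in $d$, and sparse regression suggests that linear is best possible. We show that the usual spectral bounds on a VAR model change this answer. We assume that the baseline is known, that the dimension and $q$ are at most the sample size $T$, and that the change has fixed size and involves a bounded number of series. The error variance may also change and is treated as a nuisance. Then length $O(d^{1-\gamma}\log T)$ suffices, for a small constant $\gamma>0$. For $d\le q^{1/4}$, an explicit example shows that every test needs length of order $\sqrt d\log q$. This is sharp up to a factor $\log(2d)$ when $d\le\log T$ and $\log q\asymp\log T$. Our test is not computationally efficient.

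*Keywords:* Collective anomaly; minimax lower bound; sparse changes; stability; trigonometric polynomials

## 1 Introduction

High-dimensional time series are often modelled by vector autoregressions, with sparsity making inference possible. Since Basu and Michailidis (2015), the theory has usually also bounded the spectral density above and below. Safikhani and Shojaie (2022) and Wang et al. (2019) study change-points in sparse VAR models, and Enikeeva et al. (2023) give minimax results for low-rank ones.

Maeng et al. (2021) consider a short anomalous interval on which $d$ entries of a known, possibly dense, baseline change. They show that a lasso-based scan detects a change $\Theta$ of duration $L$ when $L\|\Theta\|_2^2\gtrsim d^2\log^{1+\xi}(T\vee p)$, and they indicate an extension to VAR($q$) models. Large $q$ is natural for short anomalies. The one they find in half-hourly taxi data lasts under seven hours, whereas a weekly lag is 336 steps. In sparse regression the minimax cost is linear in $d$, up to logarithms (Ingster et al., 2010; Cho et al., 2024; Cho and Li, 2025), so one expects that $d^2$ can be improved to $d$ and no further.

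We show that it can be improved further, because the spectral bounds restrict which sets of lags can carry a change. We consider changes of fixed size among a bounded number of series, and require that a change in error variance alone should not raise an alarm. For $\log q\asymp\log T$, $p,q\le T$ and $d\le q^{1/4}$, the shortest detectable length $L^*$ satisfies
$$\sqrt d\,\log T\ \lesssim\ L^*\ \lesssim\ d^{1-\gamma}\log T .$$
The lower bound is attained up to a factor $\log(2d)$ when $d\le\log T$, which includes the fixed sparsity assumed by Maeng et al. In the same setting the lasso scan, with its usual tuning, needs length of order $d\log T$.

The closest mathematical work concerns Boolean functions. Sanyal (2019) shows that a Boolean function with $d$ nonzero Fourier coefficients has Fourier dimension $O(\sqrt d\log d)$; see also Crowston et al. (2010). Our Lemma 2 is an analogue on the circle, using dissociated sets as in Chang (2002). Our example is a frequency-domain version of the address function from that literature, with variances matched as in Ingster et al. (2010).

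Such counting arguments give nothing when $d$ is a power of $T$. The main new step, Theorem 5, locates a constant fraction of the change within a set from a short list, without describing its coefficients. The statement is in the spirit of hypergraph containers (Balogh et al., 2015; Saxton and Thomason, 2015). Its proof combines Maurey's sampling method (Pisier, 1981) with a correction term like that of approximate message passing (Donoho et al., 2009).

Section 2 describes the model and the test, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the supplementary material.

## 2 Methodology

### 2.1 Problem setting

We observe $x_{1-q},\dots,x_T\in\mathbb R^p$, where $p\le T$, $2\le q\le T$ and
$$x_t=\sum_{\ell=1}^q\big(A_\ell+\mathbf 1\{t\in I\}\Theta_\ell\big)x_{t-\ell}+\varepsilon_t,\qquad I=(\eta_1,\eta_2]\subseteq(0,T].$$
The errors are independent, with law $N(0,I_p)$ outside $I$ and $N(0,\Sigma)$ inside, where $\frac12I_p\preceq\Sigma\preceq2I_p$. Up to time $\eta_1$ the process is stationary. The baseline $(A_\ell)$ is known, while $I$, $\Theta$ and $\Sigma$ are not. The null hypothesis is $\Theta=0$. Allowing $\Sigma\ne I_p$ on $I$ is an addition to the model of Maeng et al.

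Write $\mathcal A(z)=I_p-\sum_\ell A_\ell z^\ell$, and let $e_t=x_t-\sum_\ell A_\ell x_{t-\ell}$ be the residuals. A *filter* is a sequence $U=(U_\ell)_{\ell\ge1}$ of scalars, row vectors or matrices. We put
$$U(z)=\sum_\ell U_\ell z^\ell,\qquad (U*x)_t=\sum_\ell U_\ell x_{t-\ell},\qquad \operatorname{gain}(U)=\sup_{|z|=1}\|U(z)\|_{\rm op}.$$
The norms $\|U\|_0,\|U\|_1,\|U\|_2$ are entrywise, and $U_V$ is the restriction to lags in $V$. For scalar and row filters, Parseval's identity gives $\|U\|_2\le\operatorname{gain}(U)$.

### 2.2 Test statistics

**The direct statistic.** For an interval $J$, a series $i$ and a row filter $W$, let
$$T^{\rm dir}=\sum_{t\in J}e_{it}^2-\sum_{t\in J}\{e_{it}-(W*x)_t\}^2 .$$

**The split statistic.** Take $J=(u,u+4n]$, and put $J_1=(u+n,u+2n]$ and $J_2=(u+3n,u+4n]$. Let $\Gamma$ be the baseline covariance of $q$ consecutive observations, and define
$$(w_{u-q+1},\dots,w_u)=\Gamma^{-1}(x_{u-q+1},\dots,x_u).$$
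Choose a series $i$ and a row filter $U$ of degree at most $n$ and gain at most $6K^2$, with $K$ as in Assumption 1 below. The role of $U$ is to remove feedback at short lags. Set $y_t=e_{it}-(U*e)_t$ and
$$S=\sum_{t'\in J_2}y_{t'}Z_{t'},\qquad T^{\rm split}=\frac{\max(S,0)^2}{\|Z\|_2^2},$$
with $0/0=0$. We use two choices of $Z$. The first is, for a fixed row filter $H$,
$$Z_{t'}=\sum_{4n<\ell\le q+n}H_\ell w_{t'-\ell}.\tag{1}$$
The second is, for a series $j$ and a set of lags $V\subseteq(4n,q+n]$,
$$Z_{t'}=\sum_{t\in J_1}y_tG(t,t'),\qquad G(t,t')=\sum_{\ell\in V}\big(w_{j,t-\ell}w_{j,t'-\ell}-E_0[w_{j,t-\ell}w_{j,t'-\ell}]\big),\tag{2}$$
where $E_0$ is expectation under the stationary baseline.

> **Algorithm 1.**
> **Input:** a level $\alpha\in(0,1)$ and finite groups $\mathcal G_1,\dots,\mathcal G_M$ of such statistics.
> **Step 1:** Give group $\mathcal G$ the threshold $200K^4\log(2M|\mathcal G|/\alpha)$.
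> **Step 2:** Flag the interval of every statistic that exceeds its group's threshold.
> **Output:** Reject the null hypothesis if any interval is flagged.

The groups are constructed in the proof of Theorem 2.

## 3 Theoretical results

We work under three assumptions.

**Assumption 1.** For a constant $K\ge2$ and all $|z|\le1$, the matrices $\mathcal A(z)$ and $\mathcal A(z)-\Theta(z)$ and their inverses have operator norm at most $K$.

For stable models this is equivalent to Assumption 1 of Maeng et al., which bounds the spectral densities of both regimes above and below. It implies $\operatorname{gain}(\Theta)\le2K$.

**Assumption 2.** $|I|\ge L$, $\|\Theta\|_0\le d$ and $\|\Theta\|_2\ge\kappa$.

**Assumption 3.** There is an unknown set $\mathcal S$ of at most $s$ series such that every $\Theta_\ell$ is supported on $\mathcal S\times\mathcal S$.

The affected lags are unrestricted, and the baseline may be dense. Our first result controls false alarms.

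**Theorem 1.** *Let the baseline satisfy Assumption 1. For any choice of groups, with probability at least $1-\alpha/2$, Algorithm 1 flags no interval on which the coefficients equal the baseline throughout.*

The next theorem concerns power.

**Theorem 2.** *Fix $K,s,\kappa,\alpha$. There are $C,\gamma>0$ depending only on these such that the following holds. Suppose that either*

*(a) $L\ge Cd^{1-\gamma}\log T$, or*

*(b) $L\ge C\sqrt d\,\log(2d)\,(d+\log T)$.*

*Then the groups can be chosen, without knowledge of $I,\Theta,\Sigma$ or $\mathcal S$, so that under Assumptions 1–3, with probability at least $1-\alpha$, some interval is flagged and every flagged interval meets $I$.*

We now show how far any method can go.

**Theorem 3.** *Let the baseline be zero, $\kappa\le1/6$, $d\le q^{1/4}$, $L\le q^{1/3}$ and $q\to\infty$.*

*(a) If $L\kappa^2\le\sqrt d\log q/80$, then for every test the Type 1 error plus the worst Type 2 error under Assumptions 1–3 is at least $1-o(1)$. This holds even if $s=1$ and $I$ is known.*

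*(b) The same holds whenever $L\kappa^2\le d\log q/40$, provided that either Assumption 1 is imposed on the baseline only, or $\kappa^2\le1/(100\log q)$.*

Part (b) shows that the saving in Theorem 2 comes from the spectral bounds on the anomalous regime, and that it disappears for sufficiently small changes. The saving is also unavailable to the statistic of Maeng et al.,
$$T^{\rm lasso}(J)=\sum_{t\in J}\|e_t\|_2^2-\min_W\Big\{\sum_{t\in J}\|e_t-(W*x)_t\|_2^2+\lambda\|W\|_1\Big\},$$
where $W$ ranges over matrix filters of degree at most $q$.

**Theorem 4.** *In the setting of Theorem 3, let $q$ be large and $L\kappa^2\le d\log T$. There are an absolute constant $C$ and an anomaly satisfying Assumptions 1–3 such that, with probability at least $1-1/T$, $T^{\rm lasso}(J)=0$ for all $|J|\ge\log T$ and all $\lambda\ge C\sqrt{|J|\log T}$.*

Theorems 1–3 combine as follows.

**Corollary 1.** *Fix $K$, $s$, $\kappa\le1/6$, $\alpha<1/2$ and $\beta\in(0,1]$. Let $T^\beta\le q\le T$, $d\le q^{1/4}$ and $T$ be large. Let $L^*$ be the least $L$ for which every baseline admits a test with both errors at most $\alpha$ under Assumptions 1–3. Then*
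$$c\sqrt d\log T\le L^*\le Cd^{1-\gamma}\log T .$$
*If $d\le\log T$, then also $L^*\le C\sqrt d\log(2d)\log T$.*

Theorem 2(a) rests on a deterministic result. Its main case is $h=0$; the offset $h$ is needed for dense baselines.

**Theorem 5.** *For each $\sigma\in(0,1]$ there are an integer $k$ and $c_*>0$ with the following property. Let $0<\gamma\le1/(30k)$, $d\ge1$, $q\ge2$, and let $h\in\mathbb R^q$ satisfy $\|h\|_2\le c_*$. There are families $\mathcal F_1,\mathcal F_2$ of subsets of $\{1,\dots,q\}$ with*
$$\max_{V\in\mathcal F_1}|V|\le Cd^{1+5k\gamma},\qquad \log|\mathcal F_1|\le Cd^{2/3}\log q,$$
$$\max_{V\in\mathcal F_2}|V|\le Cd,\qquad \log|\mathcal F_2|\le Cd^{1-\gamma}\log q,$$
*where $C=C(\sigma,\gamma)$, such that every $\theta\in\mathbb R^q$ with $\|\theta-h\|_0\le d$, $\operatorname{gain}(\theta)\le1$ and $\|\theta\|_2\ge\sigma$ satisfies $\|\theta_V\|_2\ge c_*$ for some $V\in\mathcal F_1\cup\mathcal F_2$.*

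A quadratic scan over a family $\mathcal F$ needs roughly $(|V|\log|\mathcal F|)^{1/2}$ observations. For both families this is polynomially smaller than $d$, apart from logarithms.

## 4 Discussion

Spectral bounds are usually introduced to obtain concentration inequalities. In the setting studied here they also change the minimax rate. We have not determined the exponent of $d$ when $d$ is a power of $T$. It lies between $1/2$ and $1-\gamma$, and our $\gamma$ is extremely small. Our test uses exhaustive search, and we have not treated an estimated baseline.

The lower bounds use the freedom in $\Sigma$. If $\Sigma=I_p$ is known, a change of fixed size among a few series raises a residual variance by a constant. A sum-of-squares scan then needs only $L\gtrsim\log T$, but it cannot distinguish a change in dynamics from a change in volatility.

---

# Supplementary material: Technical proofs

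Three lemmas come first, followed by the proofs of the theorems. The proof of Theorem 5 is independent of the others. Unless stated otherwise, constants depend only on $K,s,\kappa,\alpha$.

We use one consequence of Bernstein's inequality twice: on the unit circle, the supremum of a polynomial of degree at most $n$ is at most twice its maximum over $7n$ equally spaced points. We call this the *grid bound*.

**Lemma 1.** *Under Assumption 1, the covariance operator of $(x_t)_{t\le\eta_2}$ is bounded above and below by positive constants depending only on $K$.*

**Proof.** Write $\varepsilon=\mathcal Bx$ and split time at $\eta_1$, so that $\mathcal B$ is block lower triangular. Its diagonal blocks are restrictions to intervals of causal convolutions with symbols $\mathcal A$ and $\mathcal A-\Theta$. Their inverses are the restrictions of the causal inverse convolutions. All three blocks, and these two inverses, have norm at most $K$. Hence $\|\mathcal B\|\le2K$ and $\|\mathcal B^{-1}\|\le K+K^3$. ∎

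**Lemma 2.** *For $0<\epsilon\le1$, the set of $\theta\in\mathbb R^q$ with $\|\theta\|_0\le d$ and $\operatorname{gain}(\theta)\le1$ is covered by $\exp\{C_\epsilon\sqrt d\log(2d)(d+\log q)\}$ Euclidean balls of radius $\epsilon$.*

**Proof.** Put $\delta=\epsilon/\sqrt d$, and call $\ell$ heavy if $|\theta_\ell|\ge\delta$. Let $\Lambda$ be a maximal set of heavy lags having no nontrivial vanishing combination with coefficients in $\{0,\pm1\}$. By maximality, every heavy lag is a $\{0,\pm1\}$-combination of $\Lambda$. With normalised measure on the circle, define
$$f=\sum_\ell\theta_\ell\cos\ell\omega,\qquad R_u=\prod_{\ell\in\Lambda}(1+u\operatorname{sgn}(\theta_\ell)\cos\ell\omega),\qquad \varphi(u)=\int fR_u .$$

For $u\in[-1,1]$, $R_u$ is a probability density, so $|\varphi(u)|\le1$. For complex $|u|\le1$, the Fourier coefficients of $R_u$ are dominated by those of the density $\prod_\Lambda(1+\cos\ell\omega)$. Hence $|\varphi(u)|\le\|\theta\|_1\le\sqrt d$.

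By Cauchy's estimates, the Taylor polynomial of $\varphi$ of degree $D=\lceil\log_2(2d)\rceil$ is therefore bounded by $2$ on $[-\frac12,\frac12]$. Bernstein's inequality gives
$$\tfrac12\sum_{\ell\in\Lambda}|\theta_\ell|=\varphi'(0)\le4D,$$
so $|\Lambda|\le m:=8D/\delta$.

Round each $\theta_\ell$ towards zero to a multiple of $\delta$. This moves $\theta$ by at most $\epsilon$ and has at most $(q+1)^m3^{md}(1+2/\delta)^d$ possible outcomes. ∎

In Lemma 3 and the proof of Theorem 2, $\theta$ denotes a row $i$ of $\Theta$ with $\|\theta\|_2\ge\kappa/\sqrt s$.

**Lemma 3.** *There are $\epsilon_1\in(0,1)$ and $c,C>0$ such that, if $J\subseteq I$, $|J|\ge C$ and $\|W-\theta\|_2\le\epsilon_1$, then $T^{\rm dir}\ge c|J|$ with probability at least $1-\alpha/2$.*

**Proof.** We have
$$T^{\rm dir}=\sum_J(\theta*x)_t^2-\sum_J((\theta-W)*x)_t^2+2\sum_J\varepsilon_{it}(W*x)_t .$$
By Lemma 1 and $\operatorname{gain}(\theta)\le2K$, the first sum has mean at least $c|J|$ and variance at most $C|J|$. The second has mean at most $C\epsilon_1^2|J|$. The third is a martingale sum with variance at most $C|J|$. Apply the inequalities of Chebyshev and Markov, taking $\epsilon_1$ small. ∎

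### Proof of Theorem 1

On an interval with baseline coefficients, $e_t=\varepsilon_t$. The error variances are at most $2$, so successive conditioning gives $E\exp(T^{\rm dir}/4)\le1$.

For a split statistic, $Z$ depends on the data up to time $u+2n$, whereas $(y_t)_{t\in J_2}$ depends only on later errors. Given $Z\ne0$, the ratio $S/\|Z\|_2$ is therefore centred Gaussian with variance at most $2(1+6K^2)^2$.

Each statistic thus exceeds $x$ with probability at most $\exp\{-x/(200K^4)\}$. A union bound finishes the proof. ∎

### Proof of Theorem 2

By Theorem 1, it suffices to find one statistic that exceeds its threshold with probability at least $1-\alpha/2$.

**Part (b).** Apply Lemma 2 to the at most $s$ nonzero columns of $\theta/(2K)$, and let $\mathcal S$ vary. This gives a list of filters $W$, one of which lies within $\epsilon_1$ of $\theta$. Use one group, containing their direct statistics for all $i$ and all intervals of length $L$. Its threshold is at most $C\sqrt d\log(2d)(d+\log T)$, so Lemma 3 applies.

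**Part (a), Step 1: constants.** Take $k,c_*$ from Theorem 5 with $\sigma=\epsilon_1/(16K^3\sqrt s)$. Put $\epsilon_2=\min(c_*,\epsilon_1/2)$ and $\delta=\epsilon_2^2/(4K)$. Let $\epsilon>0$ be sufficiently small in terms of $K$ and $\epsilon_2$. Define
$$\bar r=\lceil4K^4/\epsilon^2\rceil+1,\qquad \gamma_r=(30k)^{-r},\qquad n_r=\lceil d^{1-\gamma_r/3}\log T\rceil,\qquad \gamma=\gamma_{\bar r}/3 .$$
By part (b), we may assume that $d$ exceeds both $\log T$ and any given constant. Then $8n_{r-1}\le n_r\le d^2$ and $4n_r\le L$ for $2\le r\le\bar r$. Below, $o(\cdot)$ refers to $d\to\infty$.

**Step 2: the groups.** Fix $2\le r\le\bar r$, and write $n=n_r$ and $a=4n_{r-1}$. Let $\mathcal T$ multiply lag $\ell$ of a filter by $\min\{1,(2-\ell/a)_+\}$. This is the de la Vallée Poussin mean, which increases gain by a factor of at most $3$.

For each candidate $\mathcal S$, consider the filters $\mathcal T(\vartheta\mathcal A^{-1})$, where $\vartheta$ is a row filter supported on the columns $\mathcal S$. They depend only on the first $2a$ lags of $\vartheta$, so they form a linear space of dimension at most $2as$. Its elements of gain at most $6K^2$ contain an $\epsilon$-net $\mathcal U$ with $\log|\mathcal U|\le Ca$.

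For $U\in\mathcal U$, obtain $H$ from $-U\mathcal A$ by deleting those entries in columns $\mathcal S$ whose modulus exceeds $\delta/\sqrt d$. At most $36K^6d/\delta^2$ entries are deleted. If $\|H\|_2<\epsilon_2$, apply Theorem 5 for each $j\in\mathcal S$, with $q+n$ lags, exponent $\gamma_r$, sparsity $\lceil d+36K^6d/\delta^2\rceil$, and $h$ equal to column $j$ of $H/(8K^3)$. Remove the lags up to $4n$ from each resulting set.

For each $r$ we form four groups, ranging over all $u,i,j,\mathcal S,U$:

- direct statistics on $J_2$ with $W=U\mathcal A$;
- split statistics (1);
- split statistics (2) with $V\in\mathcal F_1$;
- split statistics (2) with $V\in\mathcal F_2$.

The number of tuples $(u,i,j,\mathcal S,U)$ has logarithm at most $Ca\le Cd^{1-10k\gamma_r}\log T$. Hence every threshold $\lambda^{\rm thr}$ is at most $Cd^{1-\gamma_r}\log T=o(n)$. In the last two groups, the bounds of Theorem 5 also give $|V|\lambda^{\rm thr}\le Cd^{2-\gamma_r}\log T$. Since $n^2\ge d^{2-2\gamma_r/3}\log^2T$,
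$$(n+|V|)\,\lambda^{\rm thr}\log n=o(n^2).\tag{3}$$

**Step 3: removing the short lags.** The filter $\Psi=\theta\mathcal A^{-1}$ has gain at most $2K^2$. So for some $r$, its restriction to the lags $(4n_{r-1},4n_r]$ has norm at most $\epsilon$. Take this $r$, the true $\mathcal S$, $u=\eta_1$, and $U\in\mathcal U$ within $\epsilon$ of $\mathcal T\Psi$. Put
$$F=\theta-U\mathcal A=(\Psi-U)\mathcal A .$$
Then $y_t=\varepsilon_{it}+(F*x)_t$ on $J_1\cup J_2$, and $\operatorname{gain}(F)\le8K^3$. Because $\mathcal A$ is causal, $\|F_{(0,4n]}\|_2\le2K\epsilon$.

By Lemma 1, $(y,w)$ is a centred Gaussian vector whose covariance has bounded norm. The lags of $F$ above $4n$ involve only $x_{u-q+1},\dots,x_u$, and the covariance of this vector with $w$ is the identity. The other lags contribute a term of variance $O_K(\epsilon^2)$ to $y_t$. Hence, for each $t\in J_1\cup J_2$,
$$\sum_{v=u-q+1}^{u}\|\operatorname{Cov}(y_t,w_v)-F_{t-v}\|_2^2=O_K(\epsilon^2).\tag{4}$$

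**Step 4: two easy cases.** If $\|F\|_2\le\epsilon_1$, Lemma 3 applies with $W=U\mathcal A$.

Next suppose that $\|H\|_2\ge\epsilon_2$. Since $|\langle\theta,H\rangle|\le\|\theta\|_1\delta/\sqrt d\le2K\delta$, we have
$$\langle F,H\rangle=\|H\|_2^2+\langle\theta,H\rangle\ge\epsilon_2^2/2 .$$
For statistic (1), equation (4) gives $ES\ge n\{\epsilon_2^2/2-O_K(\epsilon)\}\ge cn$. Also $E\|Z\|_2^2\le Cn$, and Isserlis' formula gives
$$\operatorname{Var}S\le2\|\operatorname{Cov}(y)\|_{\rm op}E\|Z\|_2^2\le Cn .$$
Thus $T^{\rm split}\ge cn>\lambda^{\rm thr}$ with the required probability.

**Step 5: the main case.** Now let $\|F\|_2>\epsilon_1$ and $\|H\|_2<\epsilon_2$. Outside the columns $\mathcal S$ we have $F=H$. So some column $f$ of $F$, with index $j\in\mathcal S$, has norm at least $\epsilon_1/(2\sqrt s)$. Theorem 5 applies to $f/(8K^3)$, and shows that one of our sets $V$ has $\|f_V\|_2\ge c_*-2K\epsilon$. Use statistic (2) with this set, and write $w_v$ for $w_{j,v}$.

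Isserlis' formula and (4) give
$$ES=n^2\|f_V\|_2^2+\sum_{\ell\in V}\sum_m(n-|m-2n|)_+f_{\ell-m}f_{\ell+m}+O_K(\epsilon n^2).$$
With $D(\phi)=\sum_{t=1}^ne^{\mathrm it\phi}$ and normalised measure,
$$(n-|m-2n|)_+=\int|D(\phi)|^2e^{\mathrm i(m-2n)\phi},\qquad \int|D|^2=n .$$
Moreover, $\sum_me^{\mathrm im\phi}f_{\ell-m}f_{\ell+m}$ has the same modulus as the coefficient of $z^{2\ell}$ in the bounded function $f(z)f(e^{\mathrm i\phi}z)$. By Parseval and Cauchy–Schwarz, the middle term of $ES$ is at most $Cn\sqrt{|V|}$ in modulus, which is $o(n^2)$ by (3). Hence $ES\ge cn^2$.

For the fluctuations we use the Gaussian Poincaré inequality, $\operatorname{Var}\Phi\le CE\|\nabla\Phi\|_2^2$ for polynomials $\Phi(y,w)$. For $b=1,2$, define a matrix $Y_b$ by
$$(Y_bw)_\ell=\sum_{t\in J_b}y_tw_{t-\ell},\qquad \ell\in V.$$
It is a submatrix of a convolution, so $\|Y_b\|_{\rm op}\le\sup_\omega|\sum_{J_b}y_te^{\mathrm it\omega}|$. The grid bound and Gaussian tails give
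$$(E\|Y_b\|_{\rm op}^4)^{1/2}\le Cn\log n .$$
Each $(Y_bw)_\ell$ is a Gaussian quadratic form with variance at most $Cn$, and so with fourth central moment at most $Cn^2$. By (4), the vector of means has norm at most $Cn$. Therefore
$$(E\|Y_bw\|_2^4)^{1/2}\le Cn(n+|V|).$$

Put $\Delta=n(n+|V|)\log n$. The variable $Z_{t'}$ is odd in $(y,w)$, hence centred. Its gradient in $y$ is $G(\cdot,t')$, and $EG(t,t')^2\le C|V|$. Its gradient in $w$ has norm at most
$$\|Y_1w\|_2+\|Y_1\|_{\rm op}\|(w_{t'-\ell})_{\ell\in V}\|_2 .$$
Hence $EZ_{t'}^2\le C\Delta$ and $E\|Z\|_2^2\le Cn\Delta$.

The gradient of $S$ in $(y_t)_{J_2}$ is $Z$, and its gradient in $(y_t)_{J_1}$ is bounded in the same way. Its gradient in $w$ is $Y_1^\top Y_2w+Y_2^\top Y_1w$. So $\operatorname{Var}S\le Cn\Delta$, which is $o(n^4)$ by (3). With probability at least $1-\alpha/2$, therefore,
$$T^{\rm split}\ge\frac{cn^4}{n\Delta}=\frac{cn^2}{(n+|V|)\log n},$$
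and this exceeds $\lambda^{\rm thr}$ by (3). ∎

### Proof of Theorem 3

**Step 1: random delays.** Suppose that $g_1,\dots,g_m$ are real polynomials of degree less than $a$, where $a,m\le q^{1/4}$, such that
$$\sum_b|g_b(z)|^2=1\quad\text{on }|z|=1,\qquad \|g_b\|_2^2\le2/m.\tag{5}$$
Let $N=\lfloor q^{2/5}\rfloor$. For $\mathbf k\in\{1,\dots,N\}^m$, put
$$\theta^{\mathbf k}(z)=\kappa\sum_{b=1}^m\pm z^{(L+a)((b-1)N+k_b)}g_b(z),$$
with any signs, which may depend on $\mathbf k$. The summands use disjoint lags, so $\|\theta^{\mathbf k}\|_2=\kappa$. All lags exceed $L$ and are at most $3q^{59/60}\le q$ for large $q$.

Under $P_{\mathbf k}$, this filter is entry $(1,1)$ of $\Theta$, the interval $I$ is fixed with length $L$, and $\Sigma=\operatorname{diag}(1-\kappa^2,1,\dots,1)$. Under $P_0$, the data are standard white noise.

Let $y=(x_{1t})_{t\in I}$. Under $P_{\mathbf k}$,
$$y=\kappa\sum_b\pm G_b\xi_{b,k_b}+\sqrt{1-\kappa^2}\,\zeta .$$
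Here $\zeta$ is standard Gaussian, the $\xi_{b,k}$ are disjoint blocks of $L+a$ observations before $I$, and $G_b$ is the $L\times(L+a)$ convolution matrix of $g_b$. The matrix $G_bG_b^\top$ is Toeplitz with symbol $|g_b|^2$. By (5), $y\sim N(0,I_L)$, as under $P_0$.

The likelihood ratio $R_{\mathbf k}=dP_{\mathbf k}/dP_0$ depends only on $y$ and the selected blocks. Given $\mathbf k$ and $\mathbf k'$, let $B=\{b:k_b=k_b'\}$. In $E_0R_{\mathbf k}R_{\mathbf k'}$ we may integrate out the unshared blocks, which leaves the two likelihood ratios of $(y,(\xi_{b,k_b})_{b\in B})$.

For two standard Gaussian vectors with cross-covariance $M$, the likelihood ratio against independence has second moment $\det(I-MM^\top)^{-1}$. By Cauchy–Schwarz and $-\log(1-x)\le2x$ on $[0,\frac12]$,
$$E_0R_{\mathbf k}R_{\mathbf k'}\le\det\Big(I_L-\kappa^2\sum_{b\in B}G_bG_b^\top\Big)^{-1}\le\exp(4L\kappa^2|B|/m).$$
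If $L\kappa^2\le m\log q/40$, the average $\bar R$ of the $R_{\mathbf k}$ therefore satisfies
$$E_0\bar R^2\le(1+q^{1/10}/N)^m\le\exp(2q^{-1/20})\to1 .$$
So the mixture converges to $P_0$ in total variation. It remains to choose the $g_b$. Assumption 1 holds as soon as $\operatorname{gain}(\theta^{\mathbf k})\le\frac12$.

**Step 2: the filter bank for part (a).** Let $m=a$ be the largest element of $\{1,2,4,6,\dots\}$ not exceeding $\sqrt d$, so that $a\ge\sqrt d/2$. If $a=1$, take $g_1=1$. Otherwise let
$$v(z)=\Big(\frac2a\sum_{j=0}^{a/2-1}z^j\Big)^2=\sum_{j<a}v_jz^j .$$
Then $0\le v_j\le2/a$ and $\sum_jv_j=1$, so $\varrho^2:=a\|v\|_2^2\ge1$. Define
$$g_b(z)=\varrho^{-1}\sum_jv_j\Big(\cos\frac{2\pi bj}a+\sin\frac{2\pi bj}a\Big)z^j,\qquad b=1,\dots,a.$$
The bracketed factors form a matrix with orthogonal columns of squared norm $a$, and each is at most $\sqrt2$ in modulus. This gives (5), and shows that all coefficients are at most $3/a$ in modulus.

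With $\omega=e^{2\pi\mathrm i/a}$, we have $|g_b(z)|\le(|v(\omega^bz)|+|v(\omega^{-b}z)|)/\sqrt2$. The discrete Parseval identity gives $\sum_b|v(\omega^bz)|=2$ on $|z|=1$. Hence $\sum_b|g_b(z)|\le3$, and $\operatorname{gain}(\theta^{\mathbf k})\le3\kappa\le\frac12$ whatever the delays. Finally, $\|\theta^{\mathbf k}\|_0\le a^2\le d$.

**Step 3: part (b).** Take $m=d$, $a=1$ and $g_b=d^{-1/2}$. This suffices if Assumption 1 concerns only the baseline.

If $\kappa^2\le1/(100\log q)$, choose the signs at random for each $\mathbf k$. By Hoeffding's inequality and the grid bound, the gain exceeds $\frac12$ with probability at most $28q\exp\{-1/(64\kappa^2)\}$. This is below $1$ for large $q$, so suitable signs exist. ∎

### Proof of Theorem 4

Use any $P_{\mathbf k}$ built from the filter bank. The statistic vanishes if
$$2\Big|\sum_{t\in J}x_{it}x_{j,t-\ell}\Big|\le\lambda\qquad\text{for all }i,j,\ell.$$
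A summand has mean zero unless $i=j=1$, $t\in I$ and $t-\ell\notin I$. In that case its mean is $\theta^{\mathbf k}_\ell$, of modulus at most $6\kappa/\sqrt d$. So each sum has mean of modulus at most
$$6\kappa\sqrt{|J|L/d}\le6\sqrt{|J|\log T}.$$
The data have covariance norm at most $9/4$. Since $|J|\ge\log T$, the Hanson–Wright inequality bounds each deviation by $C\sqrt{|J|\log T}$ with probability at least $1-T^{-6}$. There are at most $T^5$ sums. ∎

### Proof of Theorem 5

Let $\tau=\sigma^2/4$, and let $k$ be the least odd integer with $k\tau\ge2$. Put
$$c_0=(\tau/2)^k,\qquad c_1=c_0/16,\qquad c_*=c_0/\{8(k+1)\}.$$
Constants now depend only on $\sigma$ and $\gamma$. If $d\ge q$, the full set of lags suffices. If $d$ is bounded, the family of all sets of at most $d$ lags suffices, since $\|\theta-h\|_2\ge\sigma-c_*\ge2c_*$. So assume that $d$ is large and $d<q$.

We work on $Q=2q+1$ equally spaced points of the circle. Here $\int$ is the average, and frequencies lie in $\mathbb Z_Q$. All functions whose coefficients we multiply are real and even, so those coefficients are real. For $P\subseteq\mathbb Z_Q$, $g_P$ denotes the projection of $g$ onto the frequencies $P$.

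Let $\vartheta=\theta-h$, with support $\Lambda$, so that $\|\vartheta\|_2\le2$. Write
$$f=\sum_\ell\theta_\ell\cos\ell\omega=f_0+f_1,$$
where $f_0$ corresponds to $h$ and $f_1$ to $\vartheta$. Then $|f|\le1$ and $\int f^2\ge2\tau$.

**Step 1: a function correlated with $f$.** If $f$ had Gaussian values, Stein's identity would give $\int f^{k+1}=k\int f^2\int f^{k-1}$. We show that boundedness violates a local version of this identity.

Starting from $P_0=\{0\}$, set $v_t=(f^2)_{P_t}$ and $b_t=\mathbf 1\{v_t\ge\tau\}$. Form $P_{t+1}$ by adding to $P_t$ every frequency at which $b_t$ or $b_tf^{k-1}$ has a coefficient of modulus above $d^{-1/4}$. Each step adds at most $2\sqrt d$ frequencies.

The increments $v_{t+1}-v_t$ are orthogonal, and their squared norms sum to at most $1$. So $\|v_{t+1}-v_t\|_2\le c_0/k$ for some $t\le k^2/c_0^2$. Fix this $t$, and put $b=b_t$ and $P=P_{t+1}$. Then $|P|\le C\sqrt d$. For $j\in\{1,k\}$, define
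$$\phi=bf^{j-1},\qquad \rho=bf^j-j\phi_Pf .$$
We have $\|\rho\|_2\le k+1$ and
$$\langle\rho,f\rangle=\int bf^{j+1}-j\int\phi\,v_{t+1}\le\int bf^{j+1}-j\int bf^{j-1}v_t+c_0 .$$

If $\int bf^2\le\tau/2$, take $j=1$. Since $\int bv_t\ge\int v_t-\tau\ge\tau$, the right side is at most $-\tau/2+c_0$.

Otherwise take $j=k$. As $v_t\ge\tau$ wherever $b=1$, the right side is at most $(1-k\tau)\int bf^{k-1}+c_0$. Jensen's inequality gives $\int bf^{k-1}\ge(\tau/2)^{(k-1)/2}\ge2c_0$.

In both cases $\langle\rho,f\rangle\le-c_0$. Since $\|f_0\|_2\le c_*$,
$$|\langle\rho,f_1\rangle|\ge7c_0/8.\tag{6}$$

**Step 2: estimating $\rho$ from few coefficients.** For $\ell\in\Lambda$, let $\pi_\ell=\min\{1,d^{-\gamma}(1+d\vartheta_\ell^2)\}$. With independent $\chi_{i\ell}\sim\text{Bernoulli}(\pi_\ell)$, put
$$g_i=f_0+\sum_{\ell\in\Lambda}\frac{\chi_{i\ell}}{\pi_\ell}\vartheta_\ell\cos\ell\omega,\qquad i=1,\dots,j.$$
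Each sum has at most $5d^{1-\gamma}$ nonzero terms in expectation. The function $\xi_i=g_i-f$ has independent centred cosine coefficients $\zeta_{i\ell}$ with $|\zeta_{i\ell}|\le d^{\gamma-1/2}/2$. Define
$$R=b\,g_1\cdots g_j-\phi_P\,(g_1+\dots+g_j).$$
Expanding the product gives
$$R-\rho=\sum_{\emptyset\ne A\subseteq\{1,\dots,j\}}\psi_A\prod_{i\in A}\xi_i,\qquad \psi_A=\begin{cases}\phi-\phi_P,&|A|=1,\\ bf^{j-|A|},&|A|\ge2.\end{cases}$$
In every case $\|\psi_A\|_2\le1$. On $\mathbb Z_Q$, define the measures
$$\nu=\frac1{2d}\mathbf 1_{\Lambda\cup-\Lambda},\qquad \mu=2^{-j}\sum_A\nu^{*(|A|-1)}*\hat\psi_A^2 .$$
Both have mass at most $1$. Every atom of $\mu$ is at most $d^{-1/2}$. For $|A|=1$ this follows from the definition of $P$, and for $|A|\ge2$ from $\nu\le1/(2d)$.

For real numbers $a_\ell$, expanding the fourth power gives
$$\Big\|\sum_\ell a_\ell\zeta_{i\ell}\Big\|_{L^4}\le d^{\gamma-1/2}\|a\|_2 .$$
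Iterating with Minkowski's inequality, a form that is linear in each of $r$ independent vectors $\zeta_i$, with coefficient array $a$, has $L^4$ norm at most $d^{r(\gamma-1/2)}\|a\|_2$.

The coefficient of $\psi_A\prod_A\xi_i$ at frequency $n$ is such a form, with $r=|A|$ and entries
$$a_{\ell_1\dots\ell_r}=2^{-r}\sum_\pm\hat\psi_A(n\pm\ell_1\pm\dots\pm\ell_r).$$
By Cauchy–Schwarz, $\|a\|_2^2\le d^r(\nu^{*r}*\hat\psi_A^2)(n)$. Summing over $A$, we obtain
$$E|\hat R(n)-\hat\rho(n)|^4\le16^kd^{4k\gamma}\{(\nu*\mu)(n)\}^2.\tag{7}$$

Let $\beta=c_1^4d^{-4k\gamma}/(64\cdot16^k)$, and call
$$B=\{n:(\nu*\mu)(n)\ge\beta/d\}$$
the set of noisy frequencies. The sum of (7) over $n\notin B$ is at most $c_1^4/(64d)$. By Markov's inequality, we can fix a realisation with at most $20kd^{1-\gamma}$ sampled terms and
$$\|\hat R-\hat\rho\|_{\ell^4(B^c)}\le c_1d^{-1/4}/2 .$$

The values of $R$ are polynomials of degree at most $k$ in the sampled coefficients and those of $\phi_P$. All quantities involved are at most $Q^C$ in modulus. So, for a large enough $C'$, rounding these coefficients to multiples of $Q^{-C'}$ produces a function $R'$ with
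$$\|\hat R'-\hat\rho\|_{\ell^4(B^c)}\le c_1d^{-1/4}.\tag{8}$$

**Step 3: covering the noisy frequencies.** We have $|B|\le d/\beta$, and each $n\in B$ satisfies $\mu\{y:n-y\in\Lambda\cup-\Lambda\}\ge2\beta$.

Independently, put each element of $\Lambda\cup-\Lambda$ into a set $X$ with probability $d^{5k\gamma-1/2}$, and each $y\in\mathbb Z_Q$ into a set $Y$ with probability $\sqrt d\,\mu(y)\le1$. For fixed $n$, the events $\{y\in Y,\ n-y\in X\}$ are independent over $y$. Hence
$$P(n\notin X+Y)\le\exp(-2\beta d^{5k\gamma})=\exp(-cd^{k\gamma}),\qquad n\in B.$$
As $d$ is large, some realisation satisfies
$$B\subseteq V_1:=X+Y,\qquad |X|\le8d^{1/2+5k\gamma}\le8d^{2/3},\qquad |Y|\le4\sqrt d .$$
Thus $|V_1|\le32d^{1+5k\gamma}$, and there are at most $\exp(Cd^{2/3}\log q)$ possibilities for $V_1$.

**Step 4: the remaining frequencies.** Let
$$V_2=\{n\notin V_1:|\hat R'(n)|\ge c_1/\sqrt d\}.$$
At each such $n$, either $|\hat\rho(n)|$ or $|\hat R'(n)-\hat\rho(n)|$ is at least $c_1/(2\sqrt d)$. By $\|\rho\|_2\le k+1$ and (8), it follows that $|V_2|\le Cd$.

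For fixed $h$, the set $V_2$ is determined by $V_1$, $j$, $P$, $b$, the sampled lags and the rounded coefficients. To count the choices of $b$, recall that an $m$-dimensional space of real functions on $Q$ points has at most $(Q+1)^m$ sets of the form $\{v\ge0\}$ (Dudley, 1978, with Sauer's lemma). Given $P$, there are therefore at most $(Q+1)^{|P|}$ choices of $b$. In total there are at most $\exp(Cd^{1-\gamma}\log q)$ possibilities for $V_2$.

The function $f_1$ has at most $2d$ frequencies, so $\|\hat f_1\|_1\le2\sqrt d$ and $\|\hat f_1\|_{4/3}\le2d^{1/4}$. By the definition of $V_2$, (8) and Hölder's inequality,
$$\sum_{n\notin V_1\cup V_2}|\hat\rho(n)\hat f_1(n)|\le2c_1+2c_1=c_0/4 .$$
With (6), this gives $(k+1)\|(f_1)_{V_1\cup V_2}\|_2\ge c_0/2$. Hence $\|(f_1)_{V_m}\|_2\ge2c_*$ for $m=1$ or $m=2$.

For that $m$, the lag set $V=\{1\le\ell\le q:\ell\in V_m\text{ or }-\ell\in V_m\}$ has $\|\vartheta_V\|_2\ge2c_*$, and so $\|\theta_V\|_2\ge c_*$. Let $\mathcal F_m$ consist of all lag sets obtained from $V_m$ in this way as $\theta$ varies. These families have the stated sizes. ∎
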